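\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cd}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\spr}{\mathrm{spr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Stationarity of Matrix Spatio-Temporal Autoregressions over All Panels: Exact Thresholds and the Sharp Gain from Banding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the matrix spatio-temporal autoregression $X_t=A_0X_tB_0'+A_1X_{t-1}B_1'+E_t$, the $p\times p$ matrices $A_0,A_1$ link intraday buckets and the matrices $B_0,B_1$ link assets. We determine which intraday weights make the model stationary for every panel, whatever the number of assets and the links among them. When $B_0,B_1$ are normalized by rows, the threshold is the $L^1$ joint spectral radius of $(A_0,A_1)$. When they are normalized by rows and columns, it is given by a linear matrix inequality of size $2p$. Beyond these thresholds, stochastic and doubly stochastic weights, respectively, produce a unit root. We then find how much is gained by requiring $B_0,B_1$ to have bandwidth $k$. The relative gain is at most of order $k^{-2/(p-1)}$, and for every $p\ge3$ one fixed pair $(A_0,A_1)$ attains this order, with no limit on the number of assets. The upper bound uses polytope approximation and spherical designs. The lower bound combines an entropy argument with a spectral gap for rotations.
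\end{abstract}

\section{Introduction}

In many matrix-valued time series, one dimension is fixed by design while the other keeps changing. Intraday trading volume is an example. The trading day is divided once into $p$ buckets, but the list of $q$ assets grows and the links among them are revised. Dou, He, Tiwari and Yao (2025) model the $p\times q$ matrix $X_t$ of volume anomalies on day $t$ by
\begin{equation}\label{model}
X_t=A_0X_tB_0'+A_1X_{t-1}B_1'+E_t .
\end{equation}
Here $A_0$ has zero diagonal, and the weight matrices are either banded or known up to diagonal coefficients. Their theory assumes stationarity through an eigenvalue condition on a $pq\times pq$ matrix, which must be checked again whenever the panel changes.

This suggests two questions. Which intraday weights $(A_0,A_1)$ give a stationary model for \emph{every} suitably normalized panel? And how much does the band on $(B_0,B_1)$, introduced for parsimony, enlarge this set? Looking at one asset at a time does not answer them. Section~\ref{sec:ex} gives a tridiagonal model that is stationary for any single asset with any coefficients, yet explosive for four assets with tridiagonal links.

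Stationarity conditions that hold for all networks are known in simpler models. The matrix autoregression of Chen et al.\ (2021) is stationary when the product of two spectral radii is below one, and the same factorization is used by Lyu et al.\ (2026). The network autoregression of Zhu et al.\ (2017) needs only a bound on two scalar coefficients. These arguments rely on a single Kronecker product or on scalar coefficients, and neither is available in \eqref{model}. The closest results are in systems theory. The $L^1$ joint spectral radius is due to Jia (1995) and Wang (1996), and its invariant convex bodies to Protasov (1997). Barth\'elemy and Marx (2019) use it to characterize determinacy in switching models, and bound it from below with scalar weights. Ogura et al.\ (2016) bound it from below by spectral radii of sums $\sum_iB_i\otimes A_i$, without proving that these bounds converge. The matrix inequality that we use is a standard stability certificate for two-dimensional systems (cf.\ Hinamoto, 1993). It is known to be exact when $B_0,B_1$ range over all Hilbert space contractions (see Ball et al., 2006; Shalit and Shamovich, 2025).

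The sufficiency of our two criteria is therefore elementary or known. We prove that they are also necessary for the nonnegative weight matrices used in spatial econometrics, with explicit bounds on the number of assets needed to produce a unit root (Theorems~\ref{t1} and~\ref{t2}). Our main result, Theorem~\ref{t3}, is that a band of width $k$ enlarges either stationarity region by a factor of at most $1+O(k^{-2/(p-1)})$, and that this order is exact. In the extremal example, arbitrarily many assets with bandwidth $k$ are no more destabilizing than a multiple of $k$ assets with unrestricted links. To our knowledge neither this rate nor a matching lower bound has appeared before.

Section~\ref{sec:norm} treats normalized weight matrices, and Section~\ref{sec:band} adds the band. Section~\ref{sec:ex} considers intraday models without look-ahead. The proofs are in the supplementary material.

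{\it Notation.} We write $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the largest absolute row sum and column sum, $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\spr$ for the spectral radius. A prime denotes the transpose, without conjugation. For a word $w=w_1\cdots w_n$ in the letters $0,1$, put $|w|=n$ and $A_w=A_{w_1}\cdots A_{w_n}$. The empty word gives the identity. Positive constants $c_p$ and $C_p$ depend only on $p$, and $p\ge2$ throughout.

\section{Stationarity with normalized weight matrices}\label{sec:norm}

\subsection{Models}

Write $A=(A_0,A_1)$ and $B=(B_0,B_1)$ for the real weight matrices in \eqref{model}. The following is Condition 4(i) of Dou et al.\ (2025). Their Condition 2(i) is the special case with diagonal coefficients.

\begin{cd}\label{S}
The matrix $I_{pq}-B_0\otimes A_0$ is invertible, and $\Phi=(I_{pq}-B_0\otimes A_0)^{-1}(B_1\otimes A_1)$ satisfies $\spr(\Phi)<1$.
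\end{cd}

Put $M(z)=B_0\otimes A_0+zB_1\otimes A_1$. Condition~\ref{S} says that $I-M(z)$ is invertible for all complex $z$ with $|z|\le1$. Hence, for $\lambda>0$, it fails for $(A/\lambda,B)$ exactly when
\begin{equation}\label{eig}
\lambda F=A_0FB_0'+zA_1FB_1'
\end{equation}
for some nonzero $F\in\mathbb{C}^{p\times q}$ and some $|z|\le1$. We say that the model has a \emph{unit root} if $I-M(1)$ is singular.

A scalar can be moved between $A_i$ and $B_i$ without changing the model, so we are free to normalize $B$. We consider two classes, each containing pairs of every size $q$:
\[
\cR=\{B:\|B_0\|_\infty\le1,\ \|B_1\|_\infty\le1\},\qquad
\cD=\{B\in\cR:\|B_0\|_1\le1,\ \|B_1\|_1\le1\}.
\]
The first corresponds to the usual row normalization. The second bounds both row and column sums, as in Condition 2(ii) of Dou et al.\ (2025). The \emph{threshold} of a class $\cN$ is
\[
\lambda(A;\cN)=\sup\{\lambda>0:\ (A/\lambda,B)\text{ violates Condition~\ref{S} for some }B\in\cN\},
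\]
with $\sup\emptyset=0$. All our classes are closed under multiplication by numbers in $[0,1]$. So Condition~\ref{S} holds throughout $\cN$ if $\lambda(A;\cN)<1$, and fails somewhere in $\cN$ if $\lambda(A;\cN)>1$. We make no claim when the threshold equals one. The results of this section do not require $A_0$ to have zero diagonal.

\subsection{Normalization by rows}

Define
\[
\rho(A)=\lim_{n\to\infty}\Big(\sum_{|w|=n}\|A_w\|_2\Big)^{1/n}.
\]
The limit exists by submultiplicativity and does not depend on the norm. It is the $L^1$ joint spectral radius, written with a sum in place of an average.

\begin{theorem}\label{t1}
We have $\lambda(A;\cR)=\rho(A)$. More precisely:

{\rm(i)} If $\rho(A)<1$, Condition~\ref{S} holds for every $B\in\cR$. If moreover $r\ge1$ and every entry of every $E_t$ has $L^r$ norm at most $m_r$, then every entry of the stationary solution has $L^r$ norm at most $m_r\sum_w\|A_w\|_\infty<\infty$.

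{\rm(ii)} There are $q\times q$ nonnegative matrices $B_0,B_1$ with unit row sums for which the model has a unit root, provided that either

\quad{\rm(a)} $(1-C_pq^{-2/(p-1)})\rho(A)\ge1$, or

\quad{\rm(b)} $\rho(A)^n\ge p$ and $q\ge2^{n+1}p$ for some integer $n\ge1$.
\end{theorem}

\noindent{\bf Remark 1} The moment bound in (i) is free of $q$ and allows any dependence among the innovations. Stochastic matrices are admissible weights in Ogura et al.\ (2016). Part (ii) therefore shows that, for two matrices, their lower bounds with $q\times q$ weights converge to the $L^1$ joint spectral radius, with relative error $O(q^{-2/(p-1)})$.

\subsection{Normalization by rows and columns}

Let $\mu(A)$ be the infimum of those $\lambda>0$ for which there are positive definite $p\times p$ matrices $Q_0,Q_1$ with
\begin{equation}\label{lmi}
\begin{pmatrix}A_0'\\A_1'\end{pmatrix}(Q_0+Q_1)\begin{pmatrix}A_0&A_1\end{pmatrix}
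\prec\lambda^2\begin{pmatrix}Q_0&0\\0&Q_1\end{pmatrix}.
\end{equation}
For fixed $\lambda$ this is a semidefinite feasibility problem, and its size does not involve $q$.

\begin{theorem}\label{t2}
We have $\lambda(A;\cD)=\mu(A)$. More precisely:

{\rm(i)} Suppose that \eqref{lmi} holds with $\lambda<1$. Then Condition~\ref{S} holds whenever $\|B_0\|_2\le1$ and $\|B_1\|_2\le1$, and in particular on $\cD$. If $E_t$ is white noise and $\kappa$ is the condition number of $Q_0+Q_1$, then
\[
\|{\rm Cov}({\rm vec}\,X_t)\|_2\le\kappa(1-\lambda)^{-2}\|{\rm Cov}({\rm vec}\,E_t)\|_2 .
\]

{\rm(ii)} If $(1-C_pq^{-2/(p-1)})\mu(A)\ge1$, there are $q\times q$ doubly stochastic matrices $B_0,B_1$ for which the model has a unit root.
\end{theorem}

Thus \eqref{lmi} cannot be weakened by using the nonnegativity of the weights, or by using row and column sums in place of spectral norms. The next result compares the two thresholds. It also shows that the exact value of the bound on the column sums matters.

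\begin{proposition}\label{p1}
We have $\mu(A)\le\rho(A)\le\sqrt2\,\mu(A)$. The class of $B\in\cR$ whose absolute column sums are at most $2$ already has threshold $\rho(A)$. Neither of the constants $\sqrt2$ and $2$ can be lowered.
\end{proposition}

\section{Stationarity with banded weight matrices}\label{sec:band}

\subsection{Models}

Write $B_i=(b^{(i)}_{s,l})$. For $k\ge1$, let $\cR_k$ and $\cD_k$ consist of the pairs in $\cR$ and $\cD$ with $b^{(i)}_{s,l}=0$ whenever $|s-l|>k$. The number of assets remains arbitrary. When the denominators are positive, the relative gains from banding are
\[
G_k^{\cR}(A)=1-\frac{\lambda(A;\cR_k)}{\rho(A)},\qquad
G_k^{\cD}(A)=1-\frac{\lambda(A;\cD_k)}{\mu(A)} .
\]
For some $A$ there is no gain. If $A_0,A_1$ are nonnegative, then $\rho(A)=\spr(A_0+A_1)$, and one asset attains the threshold.

The following pair will be extremal. Let $O_0$ be the cyclic shift, with $O_0e_j=e_{j+1}$ and $O_0e_p=e_1$. Let $O_1$ rotate the plane of $e_1,e_2$ through the angle $\arccos(3/5)$ and fix the other coordinates. Put
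\[
A^\star=(O_0/2,\ O_1/2).
\]
The first matrix has zero diagonal, and both have bandwidth at most two when the buckets are listed in the order $1,2,p,3,p-1,\ldots$. So $A^\star$ belongs to the banded model of Dou et al.\ (2025).

\subsection{Asymptotic properties}

\begin{theorem}\label{t3}
Let $G_k$ denote either $G_k^{\cR}$ or $G_k^{\cD}$.

{\rm(i)} For every $A$ and every $k\ge1$, $G_k(A)\le C_pk^{-2/(p-1)}$.

{\rm(ii)} If $p\ge3$, then $\rho(A^\star)=\mu(A^\star)=1$ and $G_k(A^\star)\ge c_pk^{-2/(p-1)}$ for every $k\ge1$.
\end{theorem}

Part (i) uses panels with only $k+1$ assets. The difficulty in (ii) is that the bound must hold for all $q$, and that row-normalized matrices may be far from normal. It follows from the next proposition, in which the weights may be complex.

\begin{proposition}\label{p2}
Let $p\ge3$. Let $B_0,B_1$ be complex $q\times q$ matrices with bandwidth at most $k\ge1$ and $\|B_i\|_\infty\le1$. If $\lambda F=(O_0FB_0'+O_1FB_1')/2$ with $\lambda>0$ and $F\ne0$, then $\lambda\le1-c_pk^{-2/(p-1)}$.
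\end{proposition}

\noindent{\bf Remark 2} Take the intraday weights $(1+\delta)A^\star$, with $p\ge3$ fixed and $\delta\downarrow0$. Under either normalization, the least number of assets that can destroy stationarity has exact order $\delta^{-(p-1)/2}$. The least bandwidth that can do so has the same order, even if the number of assets is unlimited.

\medskip
\noindent{\bf Remark 3} We have not tracked the dependence of $c_p$ and $C_p$ on $p$. For large $p$, Theorem~\ref{t1}(ii)(b) gives the explicit bound $G_k^{\cR}(A)\le1-p^{-1/n}$ whenever $k+1\ge2^{n+1}p$. For each fixed $\delta>0$, a bandwidth polynomial in $p$ thus reduces the gain below $\delta$.

\section{Intraday models without look-ahead}\label{sec:ex}

For forecasting, Dou et al.\ (2025) take $A_0$ strictly lower triangular, so that no bucket depends on a later bucket of the same day. Then $I-B_0\otimes A_0$ is always invertible, but the effects described above remain. Let $p=3m$ and
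\[
A_0=\begin{pmatrix}0&0&0\\I_m&0&0\\0&I_m&0\end{pmatrix},\qquad
A_1=\begin{pmatrix}0&H_0&0\\0&0&H_1\\0&0&0\end{pmatrix}.
\]
Split $F$ into three blocks of $m$ rows. Then \eqref{eig} is equivalent to $\lambda F_1=zH_0F_2B_1'$, $\lambda F_3=F_2B_0'$ and
\begin{equation}\label{three}
\lambda^2F_2=z\{H_0F_2(B_0B_1)'+H_1F_2(B_1B_0)'\}.
\end{equation}

\subsection{Instability that one asset cannot reveal}

Take $m=1$ and $H_0=-H_1=a>0$, so that $A_0,A_1$ are tridiagonal. By \eqref{three}, Condition~\ref{S} holds if and only if
\[
a\,\spr(B_0B_1-B_1B_0)<1 .
\]
For one asset, or for any commuting pair $B$, it holds for every $a$. Now let $q=4$, and let $B_0,B_1$ be the matrices of the permutations $(1\,2)(3\,4)$ and $(2\,3)$. They are symmetric, tridiagonal and doubly stochastic. The product $B_0B_1$ is a cycle of length four with inverse $B_1B_0$, so the commutator has eigenvalues $\pm2\sqrt{-1}$. The model is therefore explosive for $a>1/2$. On $\cR$ the commutator has norm $\|\cdot\|_\infty$ at most $2$, and hence $\rho(A)=\mu(A)=\sqrt{2a}$.

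\subsection{The gain from banding}

Take $m\ge3$ and $H_i=O_i/2$, with $O_i$ of size $m$. For $B\in\cR_k$, the matrices $zB_0B_1$ and $zB_1B_0$ have bandwidth at most $2k$ and absolute row sums at most one. Proposition~\ref{p2} and \eqref{three} give
\[
\lambda(A;\cR_k)^2\le1-c_m(2k)^{-2/(m-1)},
\]
and so $\rho(A)\le1$ by Theorem~\ref{t1}. The contractions $B_0=A_0$ and $B_1=2A_1$ solve \eqref{three} with $\lambda=z=1$ and $F_2=(0,I_m,0)$. Thus $\mu(A)\ge1$ by Theorem~\ref{t2}(i), and $\rho(A)=\mu(A)=1$. Both gains are then at least $c_pk^{-6/(p-3)}$. Without look-ahead, the largest gain still decays polynomially in $k$ with an exponent of order $1/p$. We have not determined the exact exponent in this subclass.

\bigskip
\appendix
\begin{center}{\bf\Large Supplementary material}\end{center}

Below, $c$ and $C$ are positive constants depending only on $p$, which may change from line to line. Sums of sets are Minkowski sums. Let $\mathbb{S}$ be the space of real symmetric $p\times p$ matrices with the Frobenius norm, and put $d=\dim\mathbb{S}$. An orthogonal matrix $g$ acts isometrically on $\mathbb{S}$ by $g\cdot N=gNg'$. Let $\mathbb{S}_2$ be the set of positive semidefinite matrices with trace one and rank at most two. We write $H$ for entropy, $h$ for differential entropy, $\mathcal I$ for mutual information, and $\TV$ for total variation distance, with values in $[0,1]$.

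We use three published results.

\begin{itemize}
\item[(F1)] (Bronshtein and Ivanov, 1975.) For $m\ge2$ and all $\eps$ below a constant depending on $m$, every convex body in the unit ball of $\R^m$ is within Hausdorff distance $\eps$ of a polytope with at most $C_m\eps^{-(m-1)/2}$ vertices.

\item[(F2)] (Bondarenko et al., 2013.) For all integers $t\ge1$ and $q\ge C_pt^{p-1}$, the unit sphere of $\R^p$ carries a $t$-design of $q$ points. That is, every polynomial of degree at most $t$ has the same average over these points as over the sphere.

\item[(F3)] (Benoist and de Saxc\'e, 2016, Theorem 1.2, extending Bourgain and Gamburd, 2008.) Suppose that a probability measure on $SO(3)$ is supported on matrices with algebraic entries that generate a dense subgroup. Then its averaging operator on the mean-zero functions in $L^2(SO(3))$ has spectral radius less than one.
\end{itemize}

We also need five lemmas, which are proved in Section~\ref{sec:lem}. Lemma~\ref{l1} is Protasov's (1997) invariant body, in a form that needs no irreducibility. Lemma~\ref{l2} has a qualitative relative in the approximation of unitary representations of free groups by permutation representations (Lubotzky and Shalom, 2004). Lemma~\ref{l4} is a form of the Wasserstein continuity of entropy (cf.\ Polyanskiy and Wu, 2016).

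\begin{lemma}\label{l1}
If $\rho(A)>0$, there is a compact convex set $K=-K\ne\{0\}$ in $\R^p$ with $A_0K+A_1K=\rho(A)K$.
\end{lemma}

\begin{lemma}\label{l2}
Suppose that $\eta=C_pq^{-2/(p-1)}<1$. There is a $q\times p$ matrix $V$ of rank $p$ with the following property. For every real $p\times p$ matrix $T$ with $\|T\|_2\le1-\eta$, some doubly stochastic matrix $W$ satisfies $WV=VT$.
\end{lemma}

\begin{lemma}\label{l3}
Let $p\ge3$. For every vector $\psi$ in a continuous unitary representation of $O(p)$,
\[
\sup_{g\in SO(p)}\|g\psi-\psi\|\le C_p\max_{i=0,1}\|O_i\psi-\psi\| .
\]
\end{lemma}

\begin{lemma}\label{l4}
Let $Y_0,Y_1$ be finitely supported random elements of $\mathbb{S}$, and let $Z$ be a standard Gaussian element independent of $(Y_0,Y_1)$. For $\sigma>0$,
\[
|h(Y_1+\sigma Z)-h(Y_0+\sigma Z)|\le\sigma^{-1}\big(d\,\E\|Y_1-Y_0\|_F^2\big)^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{l5}
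Let $p\ge3$ and let $g$ be uniform on $SO(p)$. For all $N\in\mathbb{S}_2$, $\tilde N\in\mathbb{S}$ and $\delta>0$, we have $\PP(\|g\cdot N-\tilde N\|_F\le\delta)\le C_p\delta^{p-1}$.
\end{lemma}

\section{Proof of Theorem~\ref{t1}}

Write $\rho=\rho(A)$. Parts (i) and (ii), applied to multiples of $A$, give $\lambda(A;\cR)=\rho$.

\subsection{Proof of part (i)}

Let $o(w)$ be the number of ones in $w$. Then
\[
M(z)^n=\sum_{|w|=n}z^{o(w)}B_w\otimes A_w,\qquad\|B_w\otimes A_w\|_\infty\le\|A_w\|_\infty .
\]
As $\rho<1$, the series $\sum_nM(z)^n$ converges absolutely for $|z|\le1$. This proves Condition~\ref{S}. The stationary solution is $X_t=\sum_wA_wE_{t-o(w)}B_w'$, and Minkowski's inequality gives the moment bound.

\subsection{Proof of part (ii)}

It suffices to find points $v_1,\ldots,v_q$, not all zero and with repetitions allowed, whose convex hull $P$ satisfies
\begin{equation}\label{poly}
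P\subset A_0P+A_1P .
\end{equation}
Indeed, \eqref{poly} gives convex weights with
\[
v_s=A_0\sum_lb^{(0)}_{s,l}v_l+A_1\sum_lb^{(1)}_{s,l}v_l .
\]
This is \eqref{eig} with $F=(v_1,\ldots,v_q)$ and $\lambda=z=1$. The device is the one used by Dmitriev and Dynkin (1946) for eigenvalues of a single stochastic matrix. Let $K$ be given by Lemma~\ref{l1}, and let $m\le p$ be the dimension of its span.

Assume (a), and put $\eta=C_pq^{-2/(p-1)}<1$. We claim that, if $C_p$ is large enough, some polytope $P$ with at most $q$ vertices satisfies $(1-\eta)K\subset P\subset K$. If $m=1$, take $P=K$. Otherwise, by John's theorem, we can choose coordinates in the span of $K$ in which $K$ lies between the balls of radii $m^{-1/2}$ and $1$. By (F1), a polytope $P_0$ with at most $q$ vertices is within Hausdorff distance $\eps\le Cq^{-2/(m-1)}$ of $K$. Comparing support functions gives
\[
(1-\sqrt m\eps)K\subset P_0\subset(1+\sqrt m\eps)K ,
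\]
so $P=P_0/(1+\sqrt m\eps)$ proves the claim. Now \eqref{poly} follows from
\[
P\subset K\subset(1-\eta)\rho K=(1-\eta)(A_0K+A_1K)\subset A_0P+A_1P .
\]

Assume (b). An Auerbach basis for the norm with unit ball $K$ gives a symmetric polytope $P_0$ with $2m$ vertices and $P_0\subset K\subset mP_0$. Since $\rho^n\ge m$,
\[
P_0\subset K=\rho^{-n}\sum_{|w|=n}A_wK\subset\sum_{|w|=n}A_wP_0 .
\]
So each vertex $v$ of $P_0$ can be written as $v=\sum_{|w|=n}A_wx_{v,w}$ with $x_{v,w}\in P_0$. For $|u|\le n$, define
\[
y_{v,u}=\sum_{|w|=n-|u|}A_wx_{v,uw}.
\]
Then $y_{v,u}=v$ for the empty word, $y_{v,u}\in P_0$ for $|u|=n$, and $y_{v,u}=A_0y_{v,u0}+A_1y_{v,u1}$ for $|u|<n$. There are at most $2p(2^n-1)\le q$ points $y_{v,u}$ with $|u|<n$. Their convex hull contains $P_0$, and hence satisfies \eqref{poly}. \hfill$\Box$

\section{Proof of Theorem~\ref{t2}}

Again the formula for the threshold follows from (i) and (ii) by scaling.

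\subsection{Proof of part (i)}

Put $Q=Q_0+Q_1$ and $\|F\|_Q=\|Q^{1/2}F\|_F$. Apply \eqref{lmi} to the corresponding columns of $FB_0'$ and $zFB_1'$. For $|z|\le1$ this gives
\[
\|A_0FB_0'+zA_1FB_1'\|_Q^2\le\lambda^2\big(\|FB_0'\|_{Q_0}^2+\|FB_1'\|_{Q_1}^2\big)\le\lambda^2\|F\|_Q^2 .
\]
Thus $I-M(z)$ is invertible, and $\|(I-M(z))^{-1}\|_2\le\kappa^{1/2}/(1-\lambda)$. Integrating the spectral density gives the covariance bound. The result applies on $\cD$ because $\|B_i\|_2^2\le\|B_i\|_1\|B_i\|_\infty$.

\subsection{Proof of part (ii)}

Let $\eta$ be as in Lemma~\ref{l2}, and put $\lambda=(1-\eta)^{-1}\le\mu(A)$. The inequality \eqref{lmi} is strict, so it has no solution for this $\lambda$. We first use the standard duality argument to find real $p\times p$ matrices $F\ne0$, $T_0$ and $T_1$ with
\begin{equation}\label{contr}
\lambda F=A_0FT_0'+A_1FT_1',\qquad\|T_0\|_2\le1,\quad\|T_1\|_2\le1 .
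\end{equation}

Write $\mathcal A=(A_0\ A_1)$. As $Q_0,Q_1$ range over the symmetric matrices, the triples
\[
\big(Q_0,\ Q_1,\ \lambda^2{\rm diag}(Q_0,Q_1)-\mathcal A'(Q_0+Q_1)\mathcal A\big)
\]
form a linear subspace that contains no positive definite triple. By separation, this subspace is orthogonal to a nonzero positive semidefinite triple $(S_0,S_1,Z)$. If $Z_{00},Z_{11}$ are the diagonal blocks of $Z$, orthogonality means that
\[
\mathcal AZ\mathcal A'=\lambda^2Z_{ii}+S_i,\qquad i=0,1 .
\]
In particular $Z\ne0$. Write $Z=\Gamma\Gamma'$, where $\Gamma$ is square with row blocks $\Gamma_0,\Gamma_1$. Put $Y=\lambda^{-1}(A_0\Gamma_0+A_1\Gamma_1)$. Then $YY'\succeq\Gamma_i\Gamma_i'$. It follows that $Y\ne0$ and that $\Gamma_i=YL_i$ with $\|L_i\|_2\le1$. Choose a $2p\times p$ matrix $U$ with orthonormal columns and $Y=YUU'$. Then \eqref{contr} holds with $F=YU$ and $T_i'=U'L_iU$.

By Lemma~\ref{l2}, there are doubly stochastic $B_i$ with $B_iV=(1-\eta)VT_i$. The matrix $X=FV'$ is nonzero because $V$ has rank $p$. Finally,
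\[
A_0XB_0'+A_1XB_1'=(1-\eta)(A_0FT_0'+A_1FT_1')V'=X .
\]
This is a unit root. \hfill$\Box$

\section{Proof of Proposition~\ref{p1}}

Since $\cD\subset\cR$, we have $\mu(A)\le\rho(A)$. For the statement about column sums, it suffices by scaling to find a unit root in that class when $\rho(A)>1$. Choose $\theta<1$ with $\theta\rho(A)>1$. By Theorem~\ref{t1}, there are stochastic $B_0,B_1$ and $F\ne0$ with $F=\theta(A_0FB_0'+A_1FB_1')$.

Put $\bar B=(B_0+B_1)/2$. The positive row vector $x={\bf1}'(I-\theta\bar B)^{-1}$ satisfies $\theta x\bar B<x$ entrywise. After a small perturbation and a rescaling, its entries are positive integers $n_s$. Replace asset $s$ by $n_s$ copies. In the $i$-th weight matrix, put $\theta b^{(i)}_{s,l}/n_l$ in each position whose row is a copy of $s$ and whose column is a copy of $l$. The new row sums equal $\theta$, and the new column sums are $\theta\sum_sn_sb^{(i)}_{s,l}/n_l<2$. Repeating the columns of $F$ in the same way gives a unit root.

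If $B\in\cR$ has absolute column sums at most $b$, then $\|B_i\|_2\le\sqrt b$. By Theorem~\ref{t2}(i), the threshold of this class is at most $\sqrt b\,\mu(A)$. Taking $b=2$ gives $\rho(A)\le\sqrt2\,\mu(A)$. Both constants are optimal as soon as one pair has $\rho(A)=\sqrt2\,\mu(A)>0$.

Take $a_0=(1,1)'$, $a_1=(1,-1)'$, $A_0=e_1a_0'$ and $A_1=e_2a_1'$. Every nonempty product has spectral norm $\sqrt2$, so $\rho(A)=2$. For $\delta>0$, the matrices $Q_i=a_ia_i'/2+\delta I$ satisfy \eqref{lmi} with $\lambda^2=2(1+2\delta)$. So $\mu(A)\le\sqrt2$, and equality follows. To obtain a zero diagonal, replace $A_i$ by $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\otimes A_i$ and $Q_i$ by $I_2\otimes Q_i$. \hfill$\Box$

\section{Proof of Proposition~\ref{p2}}

The idea is that an eigenvalue near one makes the directions of the columns of $F$, within some window of $O(k)$ assets, nearly invariant under $O_0$ and $O_1$. The spectral gap then spreads these directions over a set of dimension at least $p-1$, which takes many points.

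Let $L\ge2$ be an integer depending only on $p$, to be chosen below. Suppose that
\[
\lambda\ge e^{-\eps},\qquad0<\eps\le1/L,
\]
and put $\sigma=L\sqrt\eps$. We establish two assertions.

First, Section~\ref{sec:chain} constructs matrices $N_s\in\mathbb{S}_2$ and a random triple $(\xi,\iota,\zeta)$. Here $\iota\in\{0,1\}$, the indices $\xi,\zeta\in\{1,\ldots,q\}$ have the same law, $|\xi-\zeta|\le k$, and
\begin{equation}\label{chain}
\E\|N_\zeta-O_\iota'\cdot N_\xi\|_F^2\le8\eps,\qquad H(\iota\mid\xi)\ge\log2-\eps .
\end{equation}

Second, Section~\ref{sec:window} deduces that there is a mixture $\nu$ of at most $Lk$ Gaussian laws on $\mathbb{S}$, with centres among the $N_s$ and covariance $\sigma^2I$, such that
\begin{equation}\label{window}
\TV(O_i\cdot\nu,\nu)\le2\tau_L,\qquad i=0,1 .
\end{equation}
The number $\tau_L$ depends only on $p$ and $L$, and tends to zero as $L\to\infty$.

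Let $\psi\in L^2(\mathbb{S})$ be the square root of the density of $\nu$. By \eqref{window}, $\|O_i\psi-\psi\|^2\le4\tau_L$. The Cauchy--Schwarz inequality and Lemma~\ref{l3} give
\[
\TV(g\cdot\nu,\nu)\le\|g\psi-\psi\|\le C\sqrt{\tau_L}\qquad\text{for all }g\in SO(p).
\]
Fix $L$ so that the right side is at most $1/4$.

Let $N+\sigma Z$ have law $\nu$, where $N$ is a random centre and $Z$ is an independent standard Gaussian element. Put $\delta=2\sqrt d\,\sigma$, so that $\PP(\|\sigma Z\|_F>\delta)\le1/4$ by Markov's inequality. Let $\Omega$ be the union of the closed balls of radius $\delta$ around the centres. Then $\nu(\Omega)\ge3/4$. If $g$ is independent and uniform on $SO(p)$, it follows that
\[
\PP\{g\cdot(N+\sigma Z)\in\Omega\}\ge1/2 .
\]
With probability at least $1/4$, therefore, $g\cdot N$ lies within $2\delta$ of one of at most $Lk$ centres. Lemma~\ref{l5} yields
\[
1/4\le C\,Lk\,(4\sqrt d\,L\sqrt\eps)^{p-1},
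\]
that is, $\eps\ge ck^{-2/(p-1)}$.

Consequently, the assumption $\lambda\ge e^{-\eps}$ is false for $\eps=\frac12\min(c,1/L)\,k^{-2/(p-1)}$. For this value, $\lambda<e^{-\eps}\le1-\eps/2$. \hfill$\Box$

\subsection{Proof of \eqref{chain}}\label{sec:chain}

Let $f_s$ be the columns of $F$, so that $\lambda f_s=\frac12\sum_{i,l}b^{(i)}_{s,l}O_if_l$. For $s$ in $S=\{s:f_s\ne0\}$, define
\[
u_s=\frac{f_s}{\|f_s\|_2},\qquad
m_s=\frac12\sum_{i,l}|b^{(i)}_{s,l}|\,\|f_l\|_2,\qquad
a_s=\frac{\lambda\|f_s\|_2}{m_s}.
\]
The triangle inequality gives $0<a_s\le1$. The numbers
\[
P(i,l\mid s)=\frac{|b^{(i)}_{s,l}|\,\|f_l\|_2}{2m_s}
\]
form a probability kernel from $S$ to $\{0,1\}\times S$. Draw $\xi$ from a stationary law of the induced Markov chain on $S$, and then draw $(\iota,\zeta)$ from $P(\cdot\mid\xi)$. The indices $\xi$ and $\zeta$ have the same law, and the band gives $|\xi-\zeta|\le k$.

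Put $\omega=b^{(\iota)}_{\xi,\zeta}/|b^{(\iota)}_{\xi,\zeta}|$. The eigenvalue equation says that $\E(\omega O_\iota u_\zeta\mid\xi)=a_\xi u_\xi$. All the vectors involved have length one, so
\begin{equation}\label{align}
\E\|\omega O_\iota u_\zeta-u_\xi\|_2^2=2\,\E(1-a_\xi)\le2\,\E\log(1/a_\xi).
\end{equation}
Since $\xi$ and $\zeta$ have the same law,
\[
\Delta:=\E\log\frac{P(\iota,\zeta\mid\xi)}{|b^{(\iota)}_{\xi,\zeta}|/2}
=\E\log\frac{\|f_\zeta\|_2}{m_\xi}
=\E\log\frac{\|f_\xi\|_2}{m_\xi}
\le\eps-\E\log(1/a_\xi).
\]
On the other hand, apply the log-sum inequality to the sum over $l$, and use $\sum_l|b^{(i)}_{s,l}|\le1$. This gives $\Delta\ge\log2-H(\iota\mid\xi)$. Hence
\[
\E\log(1/a_\xi)+\{\log2-H(\iota\mid\xi)\}\le\eps .
\]
Both terms are nonnegative, so each is at most $\eps$.

Set $N_s={\rm Re}(u_su_s^*)\in\mathbb{S}_2$. This matrix does not depend on the phase of $u_s$. For complex unit vectors, $\|uu^*-vv^*\|_F\le2\|u-v\|_2$. Therefore
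\[
\|N_\zeta-O_\iota'\cdot N_\xi\|_F=\|O_\iota\cdot N_\zeta-N_\xi\|_F\le2\|\omega O_\iota u_\zeta-u_\xi\|_2 ,
\]
and \eqref{align} completes the proof. \hfill$\Box$

\subsection{Proof of \eqref{window}}\label{sec:window}

We use a principle familiar from random walks on groups (Kaimanovich and Vershik, 1983): if a random step barely increases entropy, the distribution is nearly invariant.

Cut the integers into consecutive windows of length $Lk$, and let $J_s$ be the index of the window containing $s$. At most $k$ of the $Lk$ possible offsets separate $\xi$ from $\zeta$. So we can fix an offset with $\PP(J_\xi\ne J_\zeta)\le1/L$. Since $|J_\zeta-J_\xi|\le1$,
\[
H(J_\zeta\mid J_\xi)\le H(J_\zeta-J_\xi)\le\beta_L,
\]
where $\beta_L$ is the entropy of the distribution $(\frac1{2L},1-\frac1L,\frac1{2L})$.

Let $Z$ be an independent standard Gaussian element of $\mathbb{S}$. Define
\[
U_\xi=N_\xi+\sigma Z,\qquad U_\zeta=N_\zeta+\sigma Z,\qquad Y=O_\iota'\cdot N_\xi+\sigma Z .
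\]
The pairs $(J_\xi,U_\xi)$ and $(J_\zeta,U_\zeta)$ have the same law. By the orthogonal invariance of $Z$, so do the triples $(J_\xi,\iota,Y)$ and $(J_\xi,\iota,O_\iota'\cdot U_\xi)$.

We first show that $\iota$ is nearly independent of $(J_\zeta,U_\zeta)$. Put $h_0=h(U_\xi\mid J_\xi)=h(U_\zeta\mid J_\zeta)$. By data processing and \eqref{chain},
\[
\mathcal I(\iota;U_\xi\mid J_\xi)\le\mathcal I(\iota;\xi)\le\eps ,
\]
and hence
\[
h(Y\mid\iota,J_\xi)=h(U_\xi\mid\iota,J_\xi)\ge h_0-\eps .
\]
Apply Lemma~\ref{l4} conditionally on $(\iota,J_\xi)$, and average using Jensen's inequality and \eqref{chain}. As $\sigma=L\sqrt\eps$, we obtain
\[
h(U_\zeta\mid\iota,J_\xi)\ge h_0-\eps-\sqrt{8d}/L .
\]
In the other direction,
\[
h(U_\zeta\mid J_\xi)\le h(U_\zeta\mid J_\xi,J_\zeta)+H(J_\zeta\mid J_\xi)\le h_0+\beta_L .
\]
Subtracting gives $\mathcal I(\iota;U_\zeta\mid J_\xi)\le\beta_L+\eps+\sqrt{8d}/L$. We also have $H(\iota\mid J_\xi)\ge H(\iota\mid\xi)\ge\log2-\eps$. Therefore
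\begin{align}
H(\iota\mid J_\zeta,U_\zeta)&\ge H(\iota\mid J_\xi,J_\zeta,U_\zeta)\ge H(\iota\mid J_\xi,U_\zeta)-\beta_L\notag\\
&=H(\iota\mid J_\xi)-\mathcal I(\iota;U_\zeta\mid J_\xi)-\beta_L\ge\log2-\Lambda_L,\label{indep}
\end{align}
where $\Lambda_L=2\beta_L+(2+\sqrt{8d})/L$. The last step uses $\eps\le1/L$.

Let $\tilde\iota$ be uniform on $\{0,1\}$ and independent of everything else. We make three comparisons of laws in total variation.

\begin{enumerate}
\item By \eqref{chain} and Pinsker's inequality, $(\xi,\tilde\iota)$ is within $\sqrt{\eps/2}\le(2L)^{-1/2}$ of $(\xi,\iota)$. Thus $(J_\xi,\tilde\iota,O_{\tilde\iota}'\cdot U_\xi)$ is within $(2L)^{-1/2}$ of $(J_\xi,\iota,Y)$.

\item Two Gaussian laws with covariance $\sigma^2I$ and means $x,y$ are within $\|x-y\|_F/(2\sigma)$ of each other. By \eqref{chain}, $(J_\xi,\iota,Y)$ is within $\sqrt2/L$ of $(J_\xi,\iota,U_\zeta)$. It is therefore within $(1+\sqrt2)/L$ of $(J_\zeta,\iota,U_\zeta)$.

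\item By \eqref{indep} and Pinsker's inequality, $(J_\zeta,\iota,U_\zeta)$ is within $\sqrt{\Lambda_L/2}$ of $(J_\zeta,\tilde\iota,U_\zeta)$. The latter has the same law as $(J_\xi,\tilde\iota,U_\xi)$.
\end{enumerate}

Let $\tau_L$ be the sum of the three bounds. It tends to zero as $L\to\infty$. Let $\nu_j$ be the law of $U_\xi$ given $J_\xi=j$. The triangle inequality gives
\[
\frac12\sum_{i=0}^1\sum_j\PP(J_\xi=j)\,\TV(O_i'\cdot\nu_j,\nu_j)\le\tau_L .
\]
Since $\TV(O_i'\cdot\nu_j,\nu_j)=\TV(O_i\cdot\nu_j,\nu_j)$, some $\nu_j$ satisfies \eqref{window}. It has at most $Lk$ components. \hfill$\Box$

\section{Proof of Theorem~\ref{t3}}

For (i), put $q=k+1$ and $\eta=C_pq^{-2/(p-1)}$. We may assume $\eta<1$. Every $q\times q$ matrix has bandwidth at most $k$. Theorem~\ref{t1}(ii), applied to $A/\{(1-\eta)\rho(A)\}$, gives $\lambda(A;\cR_k)\ge(1-\eta)\rho(A)$. Theorem~\ref{t2}(ii) gives $\lambda(A;\cD_k)\ge(1-\eta)\mu(A)$ in the same way.

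For (ii), every product $A^\star_w$ has spectral norm $2^{-|w|}$, so $\rho(A^\star)=1$. The orthogonal weights $B_i=O_i$ solve \eqref{eig} with $F=I_p$ and $\lambda=z=1$. Hence $\mu(A^\star)\ge1$ by Theorem~\ref{t2}(i), and $\mu(A^\star)=1$ by Proposition~\ref{p1}. Proposition~\ref{p2}, applied to $(B_0,zB_1)$, now gives
\[
\lambda(A^\star;\cD_k)\le\lambda(A^\star;\cR_k)\le1-c_pk^{-2/(p-1)} .
\]
This completes the proof. \hfill$\Box$

\section{Proofs of the lemmas}\label{sec:lem}

\subsection{Proof of Lemma~\ref{l1}}

Write $\rho=\rho(A)$. For $0<t<1/\rho$, define the norm $\phi_t(x)=\sum_wt^{|w|}\|A_w'x\|_2$. It satisfies
\[
\phi_t(x)=\|x\|_2+t\{\phi_t(A_0'x)+\phi_t(A_1'x)\}.
\]
Let $m_t$ be its maximum on the unit sphere. Submultiplicativity gives $\sum_{|w|=n}\|A_w\|_2\ge\rho^n$. Thus
\[
m_t\ge\frac1p\sum_{j=1}^p\phi_t(e_j)\ge\frac1p\sum_{n\ge0}(t\rho)^n\to\infty\qquad\text{as }t\uparrow1/\rho .
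\]
The functions $\phi_t/m_t$ are $1$-Lipschitz. Along a subsequence they converge locally uniformly to a seminorm $\phi$, whose maximum on the unit sphere is one. In the limit, $\rho\,\phi(x)=\phi(A_0'x)+\phi(A_1'x)$. Take $K$ to be the compact convex set with support function $\phi$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{l2}}

Let $m$ be the largest integer for which (F2) provides a $pm$-design $v_1,\ldots,v_q$. If $C_p$ is large enough, the assumption $\eta<1$ ensures that $m\ge1$, and then $m\ge cq^{1/(p-1)}$. Let $V$ have rows $v_s'$. The design has strength at least two, so $V'V=(q/p)I_p$.

Define a Jackson kernel by
\[
\varphi(\cos\theta)=\alpha\Big\{\frac{\sin(m\theta/2)}{\sin(\theta/2)}\Big\}^{2p}.
\]
It is a nonnegative polynomial of degree $p(m-1)$ in $\cos\theta$. Choose $\alpha$ so that $\int\varphi(x'y)\,dy=1$ for unit vectors $x$, where $dy$ is the uniform probability measure on the sphere. By symmetry, $\int\varphi(x'y)\,y\,dy=\gamma x$ for a constant $\gamma$. The ratio in braces is at most $\min(m,\pi/\theta)$ in absolute value, and is at least $2m/\pi$ for $\theta\le1/m$. Hence
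\[
1-\gamma=\frac{\int_0^\pi\varphi(\cos\theta)(1-\cos\theta)\sin^{p-2}\theta\,d\theta}{\int_0^\pi\varphi(\cos\theta)\sin^{p-2}\theta\,d\theta}
\le C\,\frac{\int_0^\pi\min(m,\pi/\theta)^{2p}\,\theta^p\,d\theta}{m^{2p}\int_0^{1/m}\theta^{p-2}\,d\theta}\le\frac C{m^2}.
\]
So $\gamma\ge1-\eta$ if $C_p$ is large enough.

For an orthogonal matrix $O$, let $W$ have entries $W_{s,l}=q^{-1}\varphi(v_s'Ov_l)\ge0$. The design integrates both $\varphi(x'y)$ and $\varphi(x'y)y$ exactly in $y$. Therefore all row and column sums of $W$ equal one, and $\sum_lW_{s,l}v_l=\gamma O'v_s$. The last identity says that $WV=V(\gamma O)$. The set of matrices $T$ with the required property is convex, and it contains every $\gamma O$. The convex hull of the orthogonal matrices is the unit ball of the spectral norm, so this set contains every $T$ with $\|T\|_2\le\gamma$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{l3}}

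Put $\delta=\max_i\|O_i\psi-\psi\|$. For $1\le j<p$, the matrix $R_j=O_0^{j-1}O_1O_0^{1-j}$ rotates the plane of $e_j,e_{j+1}$ through $\arccos(3/5)$. It is a product of at most $2p$ factors $O_i^{\pm1}$, so $\|R_j^{\pm1}\psi-\psi\|\le2p\delta$.

For $j\le p-2$, let $\mathcal G_j$ be the copy of $SO(3)$ acting on the coordinates $j,j+1,j+2$. The angle $\arccos(3/5)$ is an irrational multiple of $\pi$. So the closed group generated by $R_j$ and $R_{j+1}$ contains all rotations of two coordinate planes, and it equals $\mathcal G_j$.

Let $T$ be the average of the four operators $R_j^{\pm1},R_{j+1}^{\pm1}$. It is self-adjoint, and the rotations have rational entries. By (F3), there is an absolute constant $\gamma<1$ such that $T$ has norm at most $\gamma$ on the mean-zero functions in $L^2(\mathcal G_j)$. By the Peter--Weyl theorem, the same bound holds in any continuous unitary representation, on the orthogonal complement of the $\mathcal G_j$-invariant vectors. The component $\psi_\perp$ of $\psi$ in this complement satisfies
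\[
(1-\gamma)\|\psi_\perp\|\le\|\psi-T\psi\|\le2p\delta .
\]
Hence $\|g\psi-\psi\|\le4p\delta/(1-\gamma)$ for all $g\in\mathcal G_j$.

By Givens elimination, every element of $SO(p)$ is a product of at most $p(p-1)/2$ rotations of adjacent coordinate planes. Each of these lies in some $\mathcal G_j$, and the triangle inequality finishes the proof. \hfill$\Box$

\subsection{Proof of Lemma~\ref{l4}}

Put $Y_t=Y_0+t(Y_1-Y_0)$, and let $f_t$ be the density of $Y_t+\sigma Z$. It is a finite Gaussian mixture, so we may differentiate under the integral sign and integrate by parts. This gives
\[
\frac d{dt}h(Y_t+\sigma Z)=-\E\big\langle\nabla\log f_t(Y_t+\sigma Z),\,Y_1-Y_0\big\rangle .
\]
We have $\nabla\log f_t(Y_t+\sigma Z)=-\sigma^{-1}\E(Z\mid Y_t+\sigma Z)$, which has $L^2$ norm at most $\sqrt d/\sigma$. Apply the Cauchy--Schwarz inequality and integrate over $t\in[0,1]$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{l5}}

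If $g$ and $g_0$ both map $N$ to within $\delta$ of $\tilde N$, then $\|g_0^{-1}g\cdot N-N\|_F\le2\delta$. By invariance of the uniform measure, it suffices to treat $\tilde N=N$. We may also assume that $\delta\le1$ and that $N={\rm diag}(n_1,\ldots,n_p)$, with $n_1\ge n_2\ge n_3=\cdots=n_p=0$.

Since $n_1+n_2=1$, there is $j\in\{1,2\}$ with $n_j-n_{j+1}\ge1/3$. Let $\Pi$ be the projection onto the first $j$ coordinates. Then
\[
\|g\cdot N-N\|_F^2=\sum_{a,b}(n_a-n_b)^2g_{a,b}^2\ge\frac19\|g\Pi-\Pi g\|_F^2=\frac19\|g\cdot\Pi-\Pi\|_F^2 .
\]
The projection $g\cdot\Pi$ is uniformly distributed on a Grassmannian, which is a compact submanifold of $\mathbb{S}$ of dimension $j(p-j)\ge p-1$. A ball of radius $3\delta$ therefore has probability at most $C\delta^{p-1}$. \hfill$\Box$

\end{document}
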